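# Probabilistic Convergence of Strong Firing Pulse Coupled Oscillators on Undirected Chains of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishimura and Friedman showed that delayed strong firing oscillators are likely to synchronize from random initial conditions when node degrees grow logarithmically with the system size. We show that a suitable undirected topology removes the dependence on size altogether. For excitation threshold $1/2<B<1$ and delay $0<\tau\le(1-B)^2/4$, we construct arbitrarily long chains of maximum degree $O(\log(1/\epsilon))$ that reach exact synchrony from independent uniform phases with probability at least $1-\epsilon$. The chains repair their own defects by sending phase slips in one direction. If the two ends are joined, the probability of synchrony instead tends to zero with the length.

---

Pulse coupled oscillators (PCOs) are a standard model of biological synchrony [1] and a basis for clock synchronization in sensor networks [2]. In both settings signals are delayed, and each unit communicates with only a few others. Global convergence on sparse graphs is known when pulses are emitted at random [3], and on paths and certain trees for some other couplings [4,5]. Less is known for the deterministic Type II phase response curves designed to tolerate delays [6], whose extreme member is the strong firing (SF) curve.

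Nishimura and Friedman proved that SF oscillators synchronize on aperiodic graphs once all phases lie in a critical range [6]. They then showed that uniform random phases lead to synchrony with probability at least $\prod_i(1-\bar s^{\,d_i+1})$, where the $d_i$ are the indegrees and $\bar s=\max(B,1-B+2\tau)$ [7]. A related bound appears in [8]. On $n$ nodes this guarantees probability $1-\epsilon$ at degree $O(\log n+\log(1/\epsilon))$. The $\log n$ arises because every node must be caught by the first volley of pulses. At bounded degree a fixed fraction of the nodes miss that volley, and the bound is exponentially small in $n$. There is also a real obstruction, noted in [6]: the nodes of a cut can be inhibited forever, leaving the two sides out of phase.

Here we show that the $\log n$ can nevertheless be removed, on undirected graphs that are essentially one dimensional. The idea is to let defects form and then sweep them away. Our graph repeats an asymmetric cell whose right half may gain a firing on its left half, but typically cannot lose one. Each gain travels leftward as a phase slip, and a slip that reaches a silent cut rotates one side against the other until the cut fires. The proof extends the extremal map of [6] beyond the critical range. It also borrows from Gravner, Lyu and Sivakoff [9] the idea of lifting cyclic states to heights that evolve by taking maxima, with winding around a cycle as an obstruction.

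The model is that of [7]. Each node of a connected undirected graph $G$ has a phase that grows at unit rate. A node fires when its phase reaches $1$, or when a pulse arrives while its phase is at least $B$. Its pulse reaches its neighbors after a delay $\tau$. Every firing and every arrival *resets* the node's phase to $0$. Initial phases are independent and uniform, with no pulses in transit. Let $P_{SF}(G)$ be the probability that eventually all nodes fire simultaneously, which they then do with period $T=1+\tau$. We assume throughout that
$$\tfrac12<B<1,\qquad 0<\tau\le\tfrac14(1-B)^2. \tag{1}$$
This includes the example $B=0.55$, $\tau=0.05$ of [7]. Set $m=\lfloor 2B/(1-B)\rfloor\ge2$, and note that $\tau<(1-B)/8$ and $2m\tau\le B(1-B)$.

Our graphs are rows of *layers*. Each layer is a clique, completely joined to the layers next to it. A *thick* layer has between $D$ and $2D$ *ordinary* nodes. From left to right, a *cell* consists of:

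- $\ell$ thick layers, the last of which is called $A$;
- a layer with a single node, the *neck*;
- a thick layer $K$ with $m$ additional nodes, the *gates* $g_1,\dots,g_m$;
- $\ell$ more thick layers.

Each gate $g_i$ is also joined to its own *leaf* $u_i$, which lies in no layer, and $u_m$ is joined to the neck as well. The chain $G_{N,D}$ is a row of $N$ cells. The ring $R_{N,D}$ is obtained by completely joining its first and last layers. Both have maximum degree at most $6D+m$.

**Theorem.** *Under (1) there are $\ell,D_0,C,c>0$, depending only on $B$ and $\tau$, such that for every $D\ge D_0$,*
$$P_{SF}(G_{N,D})\ge 1-Ce^{-cD}\quad\text{for all }N\ge1, \tag{2}$$
$$P_{SF}(R_{N,D})\to0\quad\text{as }N\to\infty. \tag{3}$$

Below, $C$, $c$ and $O(1)$ never depend on $D$ or $N$. We write $\Gamma(v)$ for the neighbors of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$.

We begin with properties of SF oscillators on undirected graphs. A node cannot fire less than $B$ after a reset. Conversely,
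$$\text{a node that receives no pulse in }(t,t+B)\text{ fires in }(t,t+1]. \tag{4}$$

**Fact 1.** *Suppose $v$ fires at time $t$.*

*(a) No node of $\Gamma[v]$ fires in $(t+\tau,t+\tau+B)$, and $v$ fires next in $[t+B+2\tau,\ t+1+2\tau]$.*

*(b) Every neighbor of $v$ that has fired by time $t$ fires within $\tau$ of $t$.*

*(c) Every neighbor $y$ with $\Gamma(y)\subset\Gamma[v]$ has fired by time $t+1+2\tau$.*

All neighbors are reset at $t+\tau$, so $v$ receives nothing in $(t+2\tau,t+2\tau+B)$. Let $r$ be its last reset in $[t,t+2\tau]$. Then $v$ fires next at $r+1$ or at the first arrival after $t+2\tau$, whichever is earlier. This gives (a), and (c) follows from (a) and (4). For (b), consecutive firings of the neighbor are at most $1+2\tau<2(B+\tau)$ apart. One of them is therefore less than $B+\tau$ from $t$, and by (a) it is within $\tau$.

Call firings of adjacent nodes *partners* if they are within $\tau$ of each other. By Fact 1, once two adjacent nodes have both fired, their firings are paired off in order as partners. Following partners around a triangle returns to the same firing, since $3\tau<B$. In the chain, every cycle longer than three has a chord. We can therefore number each node's firings by consecutive integers, called *rounds*, so that partners are in the same round. The numbering is unique up to a shift on each connected component of the nodes that ever fire.

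If $v$ fires in round $k$ at time $t$, its *level* is $x_v(k)=t-kT$. Levels of neighbors in the same round differ by at most $\tau$. Let $\hat x_v(k)$ be the largest level of a neighbor of $v$ in round $k$, or $x_v(k)-\tau$ if no neighbor fires in that round. Say that $v$ is *pulled* in a round if the nodes of some path ending at $v$ fire in that round at times $t,t+\tau,t+2\tau,\dots$, and the first node of the path has never fired before.

**Fact 2.** *If $v$ fires in round $k$, then $x_v(k+1)\le\hat x_v(k)$, with equality unless $v$ is pulled in round $k+1$.*

The time $r+1$ above corresponds to level $\hat x_v(k)$, which proves the inequality. If it is strict, then $v$ was triggered by a neighbor $v'$ that fired exactly $\tau$ earlier. Either that was the first firing of $v'$, or
$$\hat x_{v'}(k)\ge x_v(k)\ge\hat x_v(k)-\tau>x_{v'}(k+1),$$
and we repeat the argument at $v'$.

Fact 2 has three consequences. First, define the level of an edge as the smaller level of its ends. It decreases only in rounds in which an end is pulled, and then by less than $1$.

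Second, there are finitely many first firings, so eventually each node just copies the largest level among its neighbors. In a component containing a triangle, any two nodes are joined by walks of every large length. Such a component therefore synchronizes at a constant level.

Third, high levels can be traced backward. Call a firing of a leaf *idle* if no neighbor fires in that round. The *seeds* are the first firings of layer nodes and the first non-idle firings of leaves. Any other non-idle firing has level at most that of a non-idle firing in the previous round, at the same or an adjacent node. Repeating this step leads to a seed. By Fact 1(c), the seed of a leaf is at most $\tau$ above the first firing of whichever neighbor starts in the earliest round.

Next we show that a silent node forces its two sides to keep pace.

**Fact 3.** *Let $\Gamma(v)\subset\Gamma[z]\cup\Gamma[z']$. In any time interval that begins after $z$ and $z'$ have both fired and ends before $v$ first fires, the numbers of firings of $z$ and $z'$ differ by $O(1)$.*

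Suppose $z$ fires at $t$ and $v$ has not fired by $t+1+2\tau$. By (4), some neighbor of $v$ fires in $(t+\tau,t+\tau+B)$. By Fact 1(a) it lies in $\Gamma[z']$, so by Fact 1(b) the node $z'$ fires in $(t,t+B+2\tau)$. These intervals are disjoint for different firings of $z$, and the roles of $z$ and $z'$ are symmetric.

**Fact 4.** *If a node $z\in K$ fires in rounds $k\le k'$, both before some gate $g$ of $K$ first fires, then $x_z(k')\le x_z(k)+C-c(k'-k)$.*

Until one of its neighbors fires, the leaf of $g$ has period exactly $1$. Fact 3, applied to $g$, $z$ and this leaf, shows that $z$ also fires once per unit time, up to a bounded error. Its level thus falls by $\tau$ per round. The remaining case is $g=g_m$ after the neck has fired. Then every firing in $\Gamma(g_m)$ is within $2\tau$ of a firing of $z$. By (4), consecutive firings of $z$ are less than $B+4\tau<T$ apart, with boundedly many exceptions at the two ends of this period.

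Number the layers $1,\dots,J$ from the left. If layer $j$ ever fires, let $z_j$ be its first node to do so, and let $k_j$ and $\theta_j$ be the round and level of that firing. By Fact 1, the ordinary nodes of the layer start in round $k_j$ or $k_j+1$, at level at most $\theta_j+\tau$. Its gates also fire eventually, since otherwise Fact 4 would send the level of an edge to $-\infty$ with only finitely many pulls. Their leaves follow by Fact 1(c). The first firing of a gate other than $z_j$ has a partner at $z_j$, so Fact 4 also shows that
$$\text{every first firing in layer }j\text{ has level at most }\theta_j+C. \tag{5}$$
In particular, *the chain synchronizes if every layer fires*. We call $h_j=-k_j$ the *height* of layer $j$.

We can now describe a typical cell. Fix a small $\delta\in(0,\tau)$ and designate $D$ ordinary nodes in each thick layer. A thick layer is *typical* if one designated node starts with phase in $(1-\delta,1)$ and another with phase in $(B,1-2\tau)$. A cell is *good* if all its thick layers are typical, and *bad* otherwise. Cells are bad independently, with a common probability
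$$\eta\le(2\ell+1)\left[(1-\delta)^D+(B+2\tau)^D\right]. \tag{6}$$
A typical layer fires before time $\delta$, so adjacent typical layers have equal heights.

**Fact 5.** *There are $\delta,\alpha,t_0>0$ such that the following holds for all large $\ell$. In a good cell, whatever the phases outside it, every node fires by time $t_0$, and $h_K-h_A\ge0$. Moreover $h_K-h_A\ge1$ if the initial phases of the neck, gates and leaves lie in a certain set of probability $\alpha$.*

Ordinary nodes fire by time $2$, by Fact 1(c). Influence needs time $\tau$ to cross an edge. It therefore suffices to treat a cell on its own, with $t_0$ independent of $\ell$, and then take $\ell>t_0/\tau+4$.

First consider a bare row of typical layers, and call its first round $0$. Every node receives its first pulse in $[\tau,\tau+\delta)$, and nodes that started in $(B,1-2\tau)$ fire at that moment. Hence every node has its last reset in $[2\tau,2\tau+\delta)$ and fires one time unit later. By Fact 2, all levels from round $1$ on lie in $[\tau,\tau+\delta]$.

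In the isolated cell, first firings occupy at most $2m+5$ rounds. An edge of ordinary nodes in $K$ thus loses at most $2m+5$ in level. By Facts 4 and 1(c), all gates and leaves fire within a bounded time. The same holds if the neck is deleted.

Until the neck's first pulse arrives, the two halves evolve as if the neck were deleted. In that deleted system, number each half so that its typical layers start in round $0$. The left half is a bare row. On the right, ordinary seeds have level at most $\tau+\delta$, and each gate together with its leaf raises the running maximum by at most $2\tau$. So all non-idle levels are at most
$$M=\tau+\delta+2m\tau<B .$$
All first firings occur within boundedly many rounds. During those rounds a layer at a suitable bounded distance from $K$ behaves as in a bare row, so it ends them with levels at least $\tau$. By Fact 2 this lower bound then spreads by one edge per round. After a bounded time, all neighbors of the neck therefore have levels in $[\tau,M]$. Since $T-(M-\tau)>B$, the neck fires by (4), if it has not already done so. This provides $t_0$.

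Let the neck first fire at time $t$, with a partner at $z_A$ in round $a$ of the left half and a partner at $z_K$ in round $b$ of the right half. Then $h_K-h_A=b-a$. If $a\ge1$, Fact 1(a) gives $t\ge(a-1)T+B+\tau$. The partner at $z_K$ occurs by time $t+\tau$, so it occurs no later than in the deleted system, and $t\le bT+M+\tau$. As $M<B$, we conclude that $b\ge a$.

It remains to produce a gain, which we do by letting the leaves hurry $K$ along, one per round. With $\rho=B/(1-B)>1$ we have $4\rho/3<m\le2\rho$, and so $(1-B)/2\le B/m<1-B-\tau$. We can therefore fix $w\in(B,1-\tau)$ so close to $B$ that $T'=T-w/m$ satisfies
$$B+2\tau<T'<\tfrac{1+B}{2}+\tau<1,\qquad w-\tfrac wm<B. \tag{7}$$
The last inequality gives $(m-1)(1-T')<B-\tau$.

Start the neck and the gates with phases in $(0,\delta)$. Start $u_j$ so that, left alone, its $j$th pulse arrives at a time $p_j$ within $\delta$ of $jT'$. This is possible because its first pulse then arrives near $T'-(j-1)(1-T')\in(3\tau,1)$. These choices have probability $\alpha=\delta^{m+1}(2\delta)^m$. Put $p_0=0$. We omit errors of order $\delta$, since all the inequalities used are strict.

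Consider the deleted system again. In round $0$ the gates stay silent and all layer nodes are last reset at $2\tau$. We claim that in round $k=1,\dots,m$ the first layer node to fire on the right is $g_k$, at time $p_k$. We also claim that the rest of $K$ and the next layer fire at $p_k+\tau$, except for $g_{k+1},\dots,g_m$, which stay silent.

Indeed, no other layer node on the right can fire in round $k$ before $p_{k-1}+T>p_k+\tau$ unless one of $g_k,\dots,g_m$ sets it off. For $k=1$ this follows from the resets at $2\tau$, and for $k>1$ from Fact 2 and induction. So after $p_{k-1}+2\tau$ these gates at first hear only their own leaves. The gate $g_k$ waits $T'-2\tau>B$ and fires at $p_k$. For $j>k$, a pulse of $u_j$ splits the interval $(p_{k-1}+2\tau,\ p_k+\tau)$ into pieces of lengths
$$T'-2\tau-(j-k)(1-T')\quad\text{and}\quad\tau+(j-k)(1-T').$$
Both lie in $(0,B)$ by (7), so $g_j$ stays silent. The remaining nodes fire when the pulse of $g_k$ arrives, by Fact 1(b) or, for $k=1$, because they have been quiet since $2\tau$. This proves the claim.

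The neck hears $K$ and $u_m$, so like $g_m$ it is silent through time $p_{m-1}+2\tau$. It hears $A$ at $(m-1)T+2\tau$, which is $w-w/m<B$ later. After a further $1-\tau-w<B$ it hears $u_m$ at $p_m$, and then $K$ at $p_m+\tau$ and $p_m+2\tau$. Nothing more arrives from the right before $p_m+2\tau+1$. Hence the neck fires on the pulse from $A$ at $mT+2\tau=p_m+2\tau+w$. This gives $a=m$ and $b\ge m+1$, and proves Fact 5.

Good cells also confine pulls. A first firing that starts a pull in a good cell occurs by time $t_0$. Its round exceeds $k_j$ by a bounded amount for every layer $j$ of that cell or of an adjacent good cell. In those layers the round is thus over by a time independent of $\ell$, whereas a pull needs time at least $2\ell\tau$ to cross a cell. We now fix $\ell$ so large that a pull starting in a good cell cannot cross an adjacent good cell. From here on, constants may depend on $\ell$. The first firings of any cell, good or bad, occupy at most $4\ell+2m+3$ rounds, so we obtain the following.

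**Fact 6.** *Consider a run of consecutive cells, $\beta$ of which are bad. A node in an end cell of the run is pulled from within the run in at most $C(1+\beta)$ rounds.*

We next bound the height that bad cells can lose. Call a layer *early* if it fires by time $2$, and *late* otherwise. The end layers are early, and no two consecutive layers are late. If not, some late thick layer would have a late layer, or no layer, on one side. By (4), an ordinary node in it receives a pulse from the other side before time $B$. Fact 1(a) and (4) then make that node fire before time $2$, a contradiction.

Fix a time $t_\infty>2$ after all first firings. Across each layer $j$ that never fires, shift the numbering so that the first firings of $z_{j-1}$ and $z_{j+1}$ after $t_\infty$ are in the same round. Let $n_j(t)$ count the firings of $z_j$ up to time $t$. Whenever $z_i$ and $z_j$ fire in the same round at times $t+O(1)$,
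$$h_j-h_i=n_j(t)-n_i(t)+O(1). \tag{8}$$
Adjacent early layers thus have heights within $O(1)$. So do the two neighbors of a late thick layer $j$. To see this, apply Fact 3 to an ordinary node of that layer, with $z_{j-1}$ and $z_{j+1}$, and use (8) when that node first fires, or at $t_\infty$ if it never does.

This leaves a late neck in a bad cell. Number the cells $1,\dots,N$ *from the right*, and suppose the neck is in cell $s$. Let $\beta_s(r)$ count the bad cells among $s+1,\dots,s+r$, extending the sequence of cells by independent copies beyond $N$. Let $t^*$ be the first time that the neck or $g_m$ fires. Until then $u_m$ has period $1$, so Fact 3 gives $n_K(t^*)=t^*+O(1)$. From $t^*$ until the neck fires, Fact 3 applies to the neck with $z_A$ and $g_m$. Hence
$$h_K-h_A=t^*-n_A(t^*)+O(1).$$
Before $t^*$, layer $A$ can be pulled only from the left of the neck, and only from within $r=\lceil t^*/\tau\rceil$ cells. By Fact 6, an edge in $A$ loses at most $C(1+\beta_s(r))$ in level. Therefore $n_A(t^*)\le t^*/T+C+C_1\beta_s(r)$ for a constant $C_1$. With $\gamma=\tau^2/T$, this gives
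$$h_K-h_A\ge-C-Y_s,\qquad Y_s=\sup_{r\ge0}\,\big(C_1\beta_s(r)-\gamma r\big).$$

Put $L_s=1+Y_s$ if cell $s$ is bad, and $L_s=0$ otherwise. Let $S_s$ be the indicator of the event of probability $\alpha$ in Fact 5. Summing the height differences, every early layer $i$ in cell $s$ satisfies
$$h_J-h_i\ \ge\ \sum_{r<s}S_r-C\Big(1+\sum_{r\le s}L_r\Big). \tag{9}$$

Now suppose that the chain fails to synchronize. Let $j$ be the rightmost layer that never fires. It lies in a bad cell $\sigma$. We compare the levels on its two sides.

The layers to the right of $j$ form one component, which settles at a common level. An edge in layer $J$ starts at level $Th_J+O(1)$ and can be pulled only from cells $1,\dots,\sigma$. By Fact 6, for all large $k$,
$$x_{z_{j+1}}(k)\ \ge\ Th_J-C\sum_{r\le\sigma}L_r. \tag{10}$$
Here we used $L_\sigma\ge1$ to absorb the additive constant.

For the left side, let $\psi_i$ be the largest $\theta_{i'}$ among the layers $i'\le i$ that fire. Suppose a late layer $i$ does not fire in any round up to $k$. Tracing a round $k$ firing of $z_{i-1}$ back to a seed, we never cross layer $i$. So by (5),
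$$x_{z_{i-1}}(k)\le\psi_{i-1}+C. \tag{11}$$
If layer $i$ does fire, its first firing has a partner at $z_{i-1}$. Levels rise by at most $\tau$ per round, so (11) gives $\theta_i\le\psi_{i-1}+C$. We use this estimate only in bad cells. For an early layer, $\theta_i\le Th_i+2$, and for the neck of a good cell, $\theta_i\le Th_{i-1}+C$. By induction on the layers, there is an early layer $i<j$ with
$$\psi_{j-1}\le Th_i+C+C\cdot\#\{\text{bad cells meeting layers }i,\dots,j\}.$$
Let $s\ge\sigma$ be its cell. Together with (9) and (11), this gives, for all large $k$,
$$x_{z_{j-1}}(k)\ \le\ Th_J-T\sum_{r<s}S_r+C\sum_{r\le s}L_r. \tag{12}$$

Layer $j$ is silent forever, so by Fact 3 its two sides keep pace after $t_\infty$. (If it is a neck, use $g_m$ on the right.) The left sides of (10) and (12) therefore differ by $O(1)$. We conclude that, for a constant $C_2$, *failure to synchronize requires an $s$ such that one of the cells $1,\dots,s$ is bad and*
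$$\sum_{r<s}S_r\le C_2\sum_{r\le s}L_r. \tag{13}$$

This event is unlikely regardless of $N$. For large $D$, (6) gives $e^{-\gamma}(1+\eta e^{C_1})\le1$. Then $\exp(C_1\beta_s(r)-\gamma r)$ is a nonnegative supermartingale in $r$, so $\Pr(Y_s>y)\le e^{-y}$. Since $Y_s$ is independent of cell $s$, we get $\mathbb EL_s\le2\eta$. The sequence $(L_s)$ is nonnegative and stationary, and for any such sequence the maximal ergodic inequality [10] states that
$$\Pr\Big(\sup_s\tfrac1s\sum_{r\le s}L_r>\lambda\Big)\le\frac{\mathbb EL_1}{\lambda}.$$
The failure condition implies one of three events:

- One of the first $D$ cells is bad. This has probability at most $D\eta$.
- $\sum_{r<s}S_r<\alpha s/2$ for some $s>D$. By Hoeffding's inequality this has probability at most $Ce^{-cD}$.
- $\sum_{r\le s}L_r\ge\alpha s/(2C_2)$ for some $s$. By the maximal inequality this has probability at most $C\eta$.

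With (6), this proves (2).

The same slips prevent synchrony on the ring. Suppose $R_{N,D}$ synchronizes. Then every node fires, and counting back from a late simultaneous firing defines consistent rounds. The estimates on height differences apply as before. Cells are now indexed modulo $N$, and we may restrict to $r<N$ in $Y_s$, because a silent neck cuts the ring into a chain. The height differences sum to zero around the ring, so
$$\sum_{s=1}^NS_s\le C\sum_{s=1}^NL_s. \tag{14}$$
The left side exceeds $\alpha N/2$ with probability tending to one.

For the right side, restrict the supremum in $Y_s$ to $r\le r_0$. By dominated convergence, this changes $\mathbb EL_s$ by an amount that vanishes as $r_0\to\infty$, uniformly in $N$. The restricted variables are bounded and depend on $r_0+1$ consecutive cells. Chebyshev's inequality for them, and Markov's inequality for the remainder, give $\sum_sL_s\le3\eta N$ with probability tending to one. Once $D$ is so large that $3C\eta<\alpha/2$, the probability of (14) tends to zero. This proves (3).

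Several corollaries follow. Varying the layer sizes gives every sufficiently large number of nodes. So under (1), for every $\epsilon\in(0,1/2)$ and all large $n$, some undirected $n$-node graph of maximum degree $O(\log(1/\epsilon))$ has $P_{SF}\ge1-\epsilon$. Letting $D$ grow, any maximum degree that tends to infinity, however slowly, allows $P_{SF}\to1$. On the other hand, no general lower bound on $P_{SF}$ that is a nondecreasing function of the degrees, as the bound of [7] is, can detect this. Every degree in the ring is at least as large as in the chain.

Finally, for $B<3/5$ the chains are geometric graphs of the kind used to model sensor networks. In this case $m=2$. Place the ordinary nodes and necks in tight clusters along a line, one per layer, $0.6$ apart. Relative to $K$, put $g_1$ at $(0,0.45)$, $g_2$ at $(0,-0.45)$, $u_1$ at $(0,1.3)$ and $u_2$ at $(-0.6,-0.9)$. Joining nodes within distance $1$ gives exactly $G_{N,D}$.

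In summary, for parameters satisfying (1), delayed SF oscillators can synchronize from random phases on undirected graphs of any large size, at a degree that depends only on the tolerated failure probability and on $B$ and $\tau$. Closing these graphs into rings sends the probability of synchrony to zero as they grow. The graphs are designed for the purpose, and our constants are large. We have not determined whether a fixed degree bound permits the probability of synchrony to tend to one on undirected graphs.
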